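# Viscosity methods for generalized mixed equilibrium problems and fixed point problems without Lipschitz continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Gu studied an extragradient-like scheme for a common solution of a generalized mixed equilibrium problem, a monotone variational inequality and finitely many nonexpansive fixed point problems in a Hilbert space. Their theorem needs a Lipschitz operator and a condition on the iterates themselves. We remove both. If a common solution exists, the same scheme converges strongly when the variational inequality operator has an arbitrary modulus of continuity $\omega$, provided that
$$\gamma_n\big(1-\xi_n+\omega(\sqrt{\alpha_n})\big)\ll\sqrt{\alpha_n}\ll\gamma_n$$
and the other data satisfy the usual assumptions. Here $\alpha_n$, $\gamma_n$ and $\xi_n$ are the viscosity, step and relaxation parameters. When $\alpha_n$ is nonincreasing, $n\alpha_n$ is nondecreasing and the ratios involved have limits, this condition is also necessary for convergence on all such problems from every starting index. We then give a modified scheme that converges strongly to a common solution when the two operators of the problem are arbitrary maximal monotone operators defined on a neighbourhood of the constraint set. It uses one value of each operator per step.

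*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J25.

*Key words and phrases.* Nonexpansive mapping, variational inequality, generalized mixed equilibrium problem, modulus of continuity, maximal monotone operator.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the projection onto it. Given $\Theta:C\times C\to\mathbb R$, a proper function $\varphi:C\to\mathbb R\cup\{+\infty\}$ and an operator $F$, the generalized mixed equilibrium problem of Peng and Yao [18] asks for $x\in C$ with
$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Fx,y-x\rangle\ge0\qquad\forall y\in C.\tag{1.1}$$
We write $GMEP$ for its solution set. The choice $F=0$, $\varphi=0$ gives the equilibrium problem. The choice $\Theta=0$, $\varphi=0$, $F=A$ gives the variational inequality for $A$, with solution set $VI(C,A)$.

For nonexpansive $T_1,\dots,T_N:C\to C$, Kangtunyakarn and Suantai [13] introduced the $S$-mapping
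$$U_{n,0}=I,\qquad U_{n,j}=a_{n,j}T_jU_{n,j-1}+b_{n,j}U_{n,j-1}+c_{n,j}I,\qquad S_n=U_{n,N},\tag{1.2}$$
where the three coefficients are nonnegative and sum to one. We always assume that, for some $\eta>0$, we have $a_{n,j}\ge\eta$ for all $j$ and $a_{n,j}\le1-\eta$ for $j<N$.

The common solution set is
$$\Omega=GMEP\cap VI(C,A)\cap\bigcap_{j=1}^N\operatorname{Fix}T_j.$$
Let $f:C\to H$ be a $\theta$-contraction. Let $B$ be a bounded linear operator with $\langle Bx,x\rangle\ge\bar\gamma\|x\|^2$, and let $\gamma>0$ satisfy $\kappa:=\bar\gamma-\gamma\theta>0$. The point to be computed is the solution $z\in\Omega$ of
$$\langle\gamma f(z)-Bz,w-z\rangle\le0\qquad\forall w\in\Omega.\tag{1.3}$$
Extending a method of Ceng and Yao [7], Wang and Gu [23] proposed the scheme
$$\begin{cases}\Theta(u_n,y)+\varphi(y)-\varphi(u_n)+\langle Fx_n,y-u_n\rangle+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\forall y\in C,\\ y_n=(1-\xi_n)u_n+\xi_nP_C(u_n-\gamma_nAu_n),\\ x_{n+1}=\alpha_n\gamma f(y_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nB)S_nP_C(u_n-\gamma_nAy_n).\end{cases}\tag{1.4}$$
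We take $\alpha_n\in(0,1]$, $\beta_n,\gamma_n,\xi_n\in[0,1]$ and $r_n>0$. Under the standing assumptions of Section 2, their result reads as follows.

**Theorem 1.1** ([23, Theorem 3.1]). *Let $F$ be $\alpha$-inverse-strongly monotone and let $A$ be monotone and Lipschitz continuous. Suppose that*

- (C1) *$\alpha_n\to0$ and $\sum\alpha_n=\infty$;*
- (C2) *$0<\liminf\beta_n\le\limsup\beta_n<1$;*
- (C3) *$\sum\gamma_n<\infty$;*
- (C4) *$0<\liminf r_n\le\limsup r_n<2\alpha$;*
- (C5) *the successive differences of $r_n$ and of the coefficients in (1.2) tend to zero.*

*Then $x_n,y_n,u_n\to z$ if and only if $\{Au_n\}$ is bounded and*
$$\liminf_{n\to\infty}\langle Au_n,y-u_n\rangle\ge0\qquad\forall y\in C.\tag{1.5}$$

Condition (1.5) says that the iterates asymptotically solve the variational inequality, which is what one would like to prove. It can fail under (C3) already in the plane (Remark 3.1).

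Other results avoid such a condition. For Lipschitz $A$, extragradient-viscosity methods converge with an unrelaxed predictor and steps tied to the Lipschitz constant; see Maingé [15]. Uniformly continuous operators are treated by line search in [22], and [21] is recent work on a single inclusion without local Lipschitz continuity. For Hölder operators, prescribed steps give gap and residual estimates [11, 16].

For one set-valued operator there are Bruck's iterative regularization [5] and direct methods under paramonotonicity [3]. For common solutions, [9] assumes Lipschitz continuity, and [14] assumes that all operators but one are inverse-strongly monotone. Resolvent methods need none of these hypotheses, but they solve an auxiliary variational inequality for $A$ at every step.

This suggests two questions.

(I) For which prescribed parameters does (1.4) converge with no condition on its iterates, and how does the answer depend on the continuity of $A$?

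(II) Can $z$ be computed from values of $A$ and $F$ when both are merely maximal monotone?

Theorem 3.1 gives a sufficient condition for (I), and Theorem 3.2 proves it necessary for regular parameters. Theorem 3.3 answers (II) for operators defined on a neighbourhood of $C$. To our knowledge, neither the characterization nor the answer to (II) in this generality has appeared before.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $N_C$ for the normal cone and $D(Q)$ for the domain of an operator $Q$. The letters $K,c$ denote positive constants that do not depend on $n$ and may change from line to line.

A mapping $F$ is *$\alpha$-inverse-strongly monotone* if $\langle Fx-Fy,x-y\rangle\ge\alpha\|Fx-Fy\|^2$, that is, if $I-2\alpha F$ is nonexpansive. By Kirszbraun's theorem it extends to $H$ with the same constant. Since $x_n$ may leave $C$ in (1.4), we take $F$ to be defined on $H$ in that scheme.

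A *modulus* is a nondecreasing function $\omega:(0,1]\to(0,\infty)$ such that $\omega(0+)=0$ and $\omega(t)/t$ is nonincreasing. Such a function is continuous. We call $A:C\to H$ *$\omega$-continuous* if, for some $k>0$,
$$\|Ax-Ay\|\le k\,\omega(\|x-y\|)\qquad\text{whenever }0<\|x-y\|\le1.$$
Lipschitz mappings are $\omega$-continuous for every modulus, and every uniformly continuous mapping on $C$ is $\omega$-continuous for some modulus. Subdividing the segment $[x,y]$ gives
$$\|Ax-Ay\|\le k\,\omega(\sigma)\big(1+\|x-y\|/\sigma\big)\qquad(x,y\in C,\ 0<\sigma\le1).\tag{2.1}$$

**Standing assumptions.** The data $T_j,S_n,f,B,\gamma$ are as in Section 1, and $\Omega\ne\emptyset$. The function $\varphi$ is proper, convex and lower semicontinuous. Moreover:

- (H1) $\Theta(x,x)=0$;
- (H2) $\Theta(x,y)+\Theta(y,x)\le0$;
- (H3) $\Theta(\cdot,y)$ is weakly upper semicontinuous;
- (H4) $\Theta(x,\cdot)$ is convex and lower semicontinuous;
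- (H5) $C$ is bounded, or for all $x\in H$ and $r>0$ there is $y\in C$ with $\varphi(y)<\infty$ such that $\Theta(u,y)+\varphi(y)+r^{-1}\langle y-u,u-x\rangle<\varphi(u)$ for all $u\in C$ outside a bounded set.

**Lemma 2.1** ([8, 18]). *For $x\in H$ and $r>0$, exactly one point $u=J_rx\in C$ satisfies*
$$\Theta(u,y)+\varphi(y)+r^{-1}\langle y-u,u-x\rangle\ge\varphi(u)\qquad\forall y\in C.$$

For $x\in C$ with $\varphi(x)<\infty$, put
$$Mx=\{g\in H:\Theta(x,y)+\varphi(y)-\varphi(x)\ge\langle g,y-x\rangle\ \ \forall y\in C\},$$
and let $Mx=\emptyset$ otherwise. By (H2), $M$ is monotone. Since $J_r=(I+rM)^{-1}$ is everywhere defined, $M$ is maximal. Also
$$GMEP=(M+F)^{-1}0,\qquad VI(C,A)=(N_C+A)^{-1}0,\qquad\operatorname{Fix}T_j=(N_C+I-T_j)^{-1}0.\tag{2.2}$$
For set-valued $A$ and $F$, the first two identities serve as definitions.

**Lemma 2.2.** *Let $Q,Q'$ be maximal monotone.*

(i) *If $G:C\to H$ is monotone and hemicontinuous, then $N_C+G$ is maximal monotone* [20].

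(ii) *If $D(Q)\cap\operatorname{int}D(Q')\neq\emptyset$, then $Q+Q'$ is maximal monotone* [20].

(iii) *$Q$ is bounded on a neighbourhood of each interior point of $D(Q)$* [19].

(iv) *If $D(Q)\subset D(Q')$ and $\operatorname{dist}(0,Q'x)$ is bounded on bounded subsets of $D(Q)$, then $Q+Q'$ is maximal monotone* [4, Corollaire 2.6].

In all our theorems the operators in (2.2) are maximal monotone, so $\Omega$ is closed and convex. As $B-\gamma f$ is strongly monotone and Lipschitz, (1.3) has a unique solution $z$. We put $\zeta=\gamma f(z)-Bz$.

**Lemma 2.3.** *Let $x\in C$ and $p\in\bigcap_j\operatorname{Fix}T_j$. Then $\|S_nx-p\|\le\|x-p\|$ and, with $K$ depending only on $\eta$ and $N$,*
$$\sum_j\|T_jx-x\|^2\le K\big(\|x-p\|^2-\|S_nx-p\|^2+\|x-S_nx\|^2\big)=2K\langle x-S_nx,x-p\rangle.$$

*Proof.* Drop the index $n$. Put $x^j=U_jx$, $\rho_j=\|T_jx^{j-1}-x^{j-1}\|$ and $D_j=\|x-p\|^2-\|x^j-p\|^2$. Expanding the squared norm of a convex combination gives
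$$D_j\ge(a_j+b_j)D_{j-1}+a_j\big(b_j\rho_j^2+c_j\|T_jx^{j-1}-x\|^2\big).$$
Hence $0\le D_j\le\eta^{-N}D_N$. For $j<N$ we have $b_j+c_j\ge\eta$, so $\rho_j\le\sqrt{D_j}/\eta+\|x^{j-1}-x\|$. The identity
$$x^j-x=a_j(T_jx^{j-1}-x^{j-1})+(a_j+b_j)(x^{j-1}-x)$$
now yields $\rho_j+\|x^j-x\|\le K\sqrt{D_N}$ for $j<N$, by induction. For $j=N$ it yields $\eta\rho_N\le\|Sx-x\|+K\sqrt{D_N}$. Finally, $\|T_jx-x\|\le\rho_j+2\|x^{j-1}-x\|$. ∎

Let $\alpha_n\in(0,1]$ tend to zero. A *block* is a finite interval $I$ of integers with $|I|_\alpha:=\sum_{n\in I}\alpha_n\le1$. Given blocks $I_i$ with $\min I_i\to\infty$ and $\inf_i|I_i|_\alpha>0$, write
$$\mathsf m_i(p_n)=\frac1{|I_i|_\alpha}\sum_{n\in I_i}\alpha_np_n.$$
We call $w$ a *mean cluster point* of $\{x_n\}$ if $\mathsf m_i(x_n)\rightharpoonup w$ for some such blocks. The next two lemmas are an averaged form of Xu's lemma [24] and the classical ergodic argument for monotone operators (compare [17]).

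**Lemma 2.4.** *Let $E_n\ge\|x_n-z\|^2$, $d_n\ge0$ and $0\le\varepsilon_n\le o(\alpha_n)+s_n$, where $s_n\ge0$ is summable. Suppose that, for large $n$,*
$$E_{n+1}\le(1-c\alpha_n)E_n-cd_n+2\alpha_n\langle\zeta,x_n-z\rangle+\varepsilon_n(1+E_n).\tag{2.3}$$

(i) *The sequence $\{E_n\}$ is bounded, and $\sum_{n\in I}d_n\le K$ for all blocks $I$.*

(ii) *If $\sum\alpha_n=\infty$ and all mean cluster points of $\{x_n\}$ lie in $\Omega$, then $E_n\to0$.*

*Proof.* (i) Put $X_n=1+E_n$. Since $2\|\zeta\|\sqrt{E_n}\le cE_n/4+K$, for large $n$ we have
$$X_{n+1}\le(1-c\alpha_n/2)X_n+K\alpha_n+s_nX_n\le(1+s_n)\max\{X_n,2K/c\}.$$
So $\{E_n\}$ is bounded. Summing (2.3) over a block gives the second claim.

(ii) Let $\pi_n$ be the sum of the last two terms of (2.3). We claim that $\limsup\sum_{n\in I}\pi_n\le0$ as $\min I\to\infty$ through blocks. Otherwise these sums exceed a positive number along some blocks $I_i$. Since $\sum_{I_i}\varepsilon_n\to0$ and $\{x_n\}$ is bounded, $|I_i|_\alpha$ stays away from zero. A subsequence then gives a mean cluster point $w$ with $\langle\zeta,w-z\rangle>0$, contrary to (1.3).

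For large $m$ choose $l$ with $\frac12\le|[l,m]|_\alpha\le1$. Then $l\to\infty$ with $m$, and
$$E_{m+1}\le e^{-c/2}E_l+\sum_{n=l}^m\pi_n\prod_{h=n+1}^m(1-c\alpha_h).$$
The products are nonnegative and increase to $1$ with $n$. By summation by parts, the last sum is a convex combination of the block sums $\sum_{n=h}^m\pi_n$, $l\le h\le m$. Thus $\limsup E_n\le e^{-c/2}\limsup E_n$. ∎

**Lemma 2.5.** *Let $Q$ be maximal monotone, let $\{p_n\}$ be bounded and let $g_n\in Qp_n$. If $\mathsf m_i(x_n)\rightharpoonup w$ and $\mathsf m_i(\|g_n\|+\|p_n-x_n\|)\to0$, then $0\in Qw$.*

*Proof.* For $g\in Qp$ we have $\langle g,p-p_n\rangle\ge\langle g_n,p-p_n\rangle$. Taking means gives $\langle g,p-w\rangle\ge0$, and maximality applies. ∎

The last lemma is needed for a counterexample. Its choice of scales is the discretization of quasi-concave functions used in interpolation theory [6].

**Lemma 2.6.** *Let $0\in X\subset H$, $L>0$ and $\sigma_n\in(0,1]$. Let $A_n:X\to H$ satisfy $A_n0=0$, and suppose that at each point at most one $A_n$ is nonzero. Assume that, for $p,p'\in X$,*
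$$\|A_np\|\le L\omega(\sigma_n),\qquad\|A_np-A_np'\|^2\le L\frac{\omega(\sigma_n)}{\sigma_n}\langle A_np-A_np',p-p'\rangle.$$
*Then $\sum_nA_n$ extends to a monotone $\omega$-continuous mapping $A:H\to H$.*

*Proof.* Put $\ell(t)=\omega(t)/t$ and $t_0=1$. Let $t_{j+1}$ be the largest $t$ with $\omega(t)\le\omega(t_j)/2$ and $\ell(t)\ge2\ell(t_j)$, and stop if there is none. Every $\sigma\in(0,1]$ has an index $j$ with
$$\omega(\sigma)\le2\omega(t_j),\qquad\ell(\sigma)\le2\ell(t_j).\tag{2.4}$$
Indeed, take the last $j$ with $\sigma\le t_j$. If $\ell(\sigma)\le2\ell(t_j)$, this $j$ works. Otherwise $t_{j+1}$ exists, and its maximality forces $\omega(t_{j+1})=\omega(t_j)/2$. Then $j+1$ works.

Assign to each $n$ an index satisfying (2.4) for $\sigma_n$, and let $G_j$ be the sum of the $A_n$ assigned to $j$. At most two terms contribute to $G_jp-G_jp'$. Hence $G_j$ is inverse-strongly monotone with constant $1/(4L\ell(t_j))$. Its values lie in the closed ball $W_j$ of radius $2L\omega(t_j)$ about $0$.

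Extend $G_j$ to $H$ with the same inverse-strong monotonicity constant, and set $\widetilde G_j=(G_j^{-1}+N_{W_j})^{-1}$. Since $G_j0=0$, Lemma 2.2(ii) shows that the strongly monotone operator $G_j^{-1}+N_{W_j}$ is maximal, hence onto. So $\widetilde G_j$ is defined on $H$, monotone, $4L\ell(t_j)$-Lipschitz and $W_j$-valued, and it agrees with $G_j$ on $X$.

The series $A=\sum_j\widetilde G_j$ converges uniformly. For $t=\|x-y\|\in(0,1]$, summing two geometric series gives
$$\|Ax-Ay\|\le4L\Big(\sum_{t_j\le t}\omega(t_j)+t\sum_{t_j>t}\ell(t_j)\Big)\le16L\,\omega(t).\qquad∎$$

## 3. Strong convergence theorems

Put $\sigma_n=\sqrt{\alpha_n}$ and $q_n=\gamma_n/\sigma_n$. We use the conditions
$$\text{(D1)}\ \ q_n\to\infty,\qquad\text{(D2)}\ \ (1-\xi_n)q_n\to0,\qquad\text{(D3)}\ \ \omega(\sigma_n)q_n\to0.$$
For $\omega(t)=t$, condition (D3) just says that $\gamma_n\to0$.

**Theorem 3.1.** *Under the standing assumptions, let $F$ be $\alpha$-inverse-strongly monotone and let $A:C\to H$ be monotone and $\omega$-continuous. Let $x_n,y_n,u_n$ be generated by (1.4), and assume (C1), (C2) and (C4).*

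(a) *If (D1)–(D3) hold, then $x_n,y_n,u_n$ converge strongly to $z$.*

(b) *Assume (D3), and either (D2) or $\sum(1-\xi_n)^2\gamma_n^2<\infty$. Then $\{Au_n\}$ is bounded, and $x_n,y_n,u_n$ converge strongly to $z$ if and only if (1.5) holds.*

*Proof.* The hypotheses of (b) hold in both cases. Put
$$v_n=P_C(u_n-\gamma_nAu_n),\qquad t_n=P_C(u_n-\gamma_nAy_n),\qquad E_n=\|x_n-z\|^2,$$
$$R_n=\sqrt{1+E_n},\qquad\delta_n=(1-\xi_n)\gamma_n,\qquad\lambda_n=k\,\omega(\sigma_n)q_n.$$
Then $\lambda_n\to0$, and $\gamma_n\le\lambda_n/(k\omega(1))\to0$. By (2.1),
$$\gamma_n\|Ax-Ay\|\le\lambda_n(\sigma_n+\|x-y\|).\tag{3.1}$$
All estimates below are for large $n$. There are four steps.

**Step 1. The equilibrium and extragradient steps.** We have $(x_n-u_n)/r_n-Fx_n\in Mu_n$ and $-Fz\in Mz$. Therefore
$$\begin{aligned}\langle x_n-u_n,u_n-z\rangle&\ge r_n\langle Fx_n-Fz,u_n-z\rangle\\&\ge r_n\big(\alpha\|Fx_n-Fz\|^2-\|Fx_n-Fz\|\|x_n-u_n\|\big)\ge-\frac{r_n}{4\alpha}\|x_n-u_n\|^2,\end{aligned}$$
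which gives
$$\|u_n-z\|^2\le E_n-\Big(1-\frac{r_n}{2\alpha}\Big)\|x_n-u_n\|^2.\tag{3.2}$$
By (2.1) with $\sigma=1$, the operator $A$ grows at most linearly. So $u_n,v_n,y_n,t_n,S_nt_n,Au_n,Ay_n$ all have norm at most $KR_n$.

The projection inequality for $t_n$ gives
$$\|t_n-z\|^2\le\|u_n-z\|^2-\|u_n-t_n\|^2-2\gamma_n\langle Ay_n,t_n-z\rangle.$$
Split $t_n-z=(y_n-z)+(v_n-y_n)+(t_n-v_n)$. Monotonicity and $z\in VI(C,A)$ give $\langle Ay_n,y_n-z\rangle\ge0$. Next,
$$\gamma_n\langle Ay_n,v_n-y_n\rangle\ge-\delta_n\|Ay_n\|\|u_n-v_n\|.$$
The projection inequality for $v_n$, together with (3.1), gives
$$\gamma_n\langle Ay_n,t_n-v_n\rangle\ge\langle u_n-v_n,t_n-v_n\rangle-\lambda_n(\sigma_n+\|u_n-v_n\|)\|t_n-v_n\|.$$
Now $\|u_n-t_n\|^2+2\langle u_n-v_n,t_n-v_n\rangle=\|u_n-v_n\|^2+\|t_n-v_n\|^2$. Once $\lambda_n\le\frac14$, Young's inequality yields
$$\|t_n-z\|^2\le\|u_n-z\|^2-\tfrac12\|u_n-v_n\|^2-\tfrac12\|t_n-v_n\|^2+4\delta_n^2\|Ay_n\|^2+4\lambda_n^2\alpha_n.\tag{3.3}$$

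**Step 2. The recursion (2.3).** Let $\hat x_n=\beta_nx_n+(1-\beta_n)S_nt_n$ and
$$d_n=\|x_n-u_n\|^2+\|u_n-v_n\|^2+\|v_n-t_n\|^2+\|x_n-S_nt_n\|^2+\sum_j\|T_jt_n-t_n\|^2.$$
We have
$$\|\hat x_n-z\|^2=\beta_nE_n+(1-\beta_n)\|S_nt_n-z\|^2-\beta_n(1-\beta_n)\|x_n-S_nt_n\|^2.$$
Apply Lemma 2.3 at $t_n$, noting that $\|t_n-S_nt_n\|\le\|t_n-x_n\|+\|x_n-S_nt_n\|$. With (3.2), (3.3), (C2) and (C4), this gives
$$\|\hat x_n-z\|^2\le E_n-cd_n+K(\delta_n^2+\lambda_n^2\alpha_n)R_n^2.$$

Write $x_{n+1}=\hat x_n+\alpha_nG_n$, where
$$G_n=\gamma f(y_n)-BS_nt_n=\zeta+\gamma(f(y_n)-f(z))-B(S_nt_n-z).$$
Then $\|G_n\|\le KR_n$, and $y_n,S_nt_n,\hat x_n$ lie within $K\sqrt{d_n}$ of $x_n$. Hence
$$\langle G_n,\hat x_n-z\rangle\le\langle\zeta,x_n-z\rangle-\kappa E_n+KR_n\sqrt{d_n}.$$
Expand $\|x_{n+1}-z\|^2$ and absorb $K\alpha_nR_n\sqrt{d_n}$ by Young's inequality. We obtain (2.3) with
$$\varepsilon_n=K(\delta_n^2+\lambda_n^2\alpha_n+\alpha_n^2).$$
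Here $\delta_n^2$ is $o(\alpha_n)$ or summable. By Lemma 2.4(i), all the sequences above are bounded, including $\{Au_n\}$, and $\sum_Id_n\le K$ on blocks.

**Step 3. Under (D1) or (1.5), every mean cluster point lies in $\Omega$.** Let $\mathsf m_i(x_n)\rightharpoonup w$. By Step 2, $\mathsf m_i(d_n)\le K\max_{I_i}\alpha_n\to0$. Apply Lemma 2.5 to
$$\frac{x_n-u_n}{r_n}+Fu_n-Fx_n\in(M+F)u_n,\qquad t_n-T_jt_n\in(N_C+I-T_j)t_n.$$
It follows that $w\in GMEP\cap\bigcap_j\operatorname{Fix}T_j$.

Under (D1) we also have $\mathsf m_i(d_n/\gamma_n^2)\le K\max_{I_i}q_n^{-2}\to0$. Moreover $\|u_n-v_n\|\le K\gamma_n\to0$, so $Av_n-Au_n\to0$. Lemma 2.5 applied to
$$\frac{u_n-v_n}{\gamma_n}+Av_n-Au_n\in(N_C+A)v_n$$
gives $w\in VI(C,A)$.

Under (1.5), let $g\in(N_C+A)p$. Then $\langle g,p-u_n\rangle\ge\langle Au_n,p-u_n\rangle$. Taking means gives $\langle g,p-w\rangle\ge0$, so again $w\in VI(C,A)$.

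**Step 4. Conclusion.** Under (D1) or (1.5), Lemma 2.4(ii) gives $x_n\to z$. Then $u_n\to z$ by (3.2), and $\|y_n-u_n\|\le K\gamma_n\to0$. Conversely, if $u_n\to z$, then $\langle Au_n,y-u_n\rangle\to\langle Az,y-z\rangle\ge0$ for all $y\in C$. ∎

We turn to necessity. Call parameters $(\alpha_n,\gamma_n,\xi_n)$ satisfying (C1) *$\omega$-admissible* if (1.4), started at any index from any point of $C$, gives $x_n\to z$ for every choice of the remaining data allowed by the first two sentences of Theorem 3.1. In particular, the constant $k$ is not prescribed.

**Theorem 3.2.** *Let $\omega$ be a modulus. Suppose that (C1) holds, $\{\alpha_n\}$ is nonincreasing and $\{n\alpha_n\}$ is nondecreasing. The parameters are not $\omega$-admissible in each of the following cases:*

(i) $\limsup q_n<\infty$;

(ii) $\liminf(1-\xi_n)q_n>0$;

(iii) $\liminf\xi_n>0$ *and* $\liminf\omega(\sigma_n)q_n>0$.

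*Consequently, if the three sequences in (D1)–(D3) have limits in $[0,\infty]$, the parameters are $\omega$-admissible if and only if (D1)–(D3) hold.*

*Proof.* The last assertion follows from Theorem 3.1(a) and (i)–(iii), because (D1) and (D2) force $\xi_n\to1$.

In all three examples we take $\Theta=0$, $\varphi=0$, $F=0$, $\alpha=r_n=\gamma=1$, $B=I$, $N=1$, $S_n=T$, $\beta_n=(1-\alpha_n)/2$ and $f$ constant. The iterates will lie in $C$, so $u_n=x_n$ and
$$x_{n+1}=\alpha_nf+\frac{1-\alpha_n}2(x_n+Tt_n),\qquad t_n=P_C(x_n-\gamma_nAy_n).\tag{3.4}$$
In each example $z=0$.

**Case (i).** Let $C=H=\mathbb R^2$, $A(s,h)=(-h,s)$, $T(s,h)=(s,0)$ and $f=x_1=(1,0)$. Then $\Omega=\{0\}$ and $x_n=(s_n,0)$, where
$$s_{n+1}=\alpha_n+(1-\alpha_n)(1-\xi_n\gamma_n^2/2)s_n.\tag{3.5}$$
If $q_n^2\le L$ for all $n$, the coefficient of $s_n$ is nonnegative and at least $1-(1+L)\alpha_n$. By induction, $s_n\ge1/(1+L)$ for all $n$.

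**Case (ii).** Let $C=\{(s,h)\in\mathbb R^2:h\ge0\}$, $A(s,h)=k(-h,s)$ and $f=0$. Put $\vartheta(t)=\sigma_n$ for $(n-1)^2<t\le n^2$, and define
$$\Gamma(s)=(\Gamma_1(s),\Gamma_2(s))=\int_0^s\big(1-\vartheta(t)^2,\ \vartheta(t)\big)\,dt,\qquad T(s,h)=\Gamma(\max\{s,0\}).$$
Since $(1-\vartheta^2)^2+\vartheta^2\le1$, the map $T:C\to C$ is nonexpansive, and $T0=0$. Both coordinates of $\Gamma$ are nondecreasing. The two monotonicity assumptions on $\alpha_n$ give
$$\Gamma_1(n^2)=n^2-\sum_{i\le n}(2i-1)\alpha_i\ge n^2(1-2\alpha_n),\qquad\Gamma_2(n^2)\ge\sigma_nn^2.$$

Let $L=12+24/\alpha_1$. Choose $n_0\ge5$ and $k$ so that $\alpha_n\le\frac14$ and $k(1-\xi_n)q_n\ge4L$ for $n\ge n_0$. Write $x_n=(s_n,h_n)$. We show that the inequalities
$$s_n\ge n^2,\qquad h_n\ge\sigma_nn^2/4\tag{3.6}$$
pass from $n\ge n_0$ to $n+1$.

The second coordinate of $y_n$ is at least $(1-\xi_n)h_n$. So the first coordinate of $t_n$ is at least
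$$s_n+k\gamma_n(1-\xi_n)h_n\ge n^2(1+L\alpha_n).$$
Beyond $n^2$, the slope of $\Gamma_1$ is at least $\frac12$. By (3.4) and $n\alpha_n\ge\alpha_1$,
$$s_{n+1}\ge(1-\alpha_n)n^2\big(1+(L/4-1)\alpha_n\big)\ge n^2(1+3\alpha_n/\alpha_1)\ge(n+1)^2.$$
Also $h_{n+1}\ge\frac38\sigma_nn^2\ge\frac14\sigma_{n+1}(n+1)^2$. Starting at $n_0$ from a point satisfying (3.6), we get $\|x_n\|\to\infty$.

**Case (iii).** As Genel and Lindenstrauss [12] did for nonexpansive mappings, we prescribe the orbit first and extend the operator afterwards. Let $C=H$ have an orthonormal basis $\{e_n,e_n':n\ge0\}$, and let $T=I$ and $f=0$. Put
$$g_n=\tfrac12e_{n-1}-e_n,\qquad h_n=e_n'+\tfrac1{10}g_n.$$
Then $\|g_n\|^2=\frac54$, $\langle g_n,g_{n\pm1}\rangle=-\frac12$, and all other pairs of the $g_n$ are orthogonal. For a large $n_0$ and all $n\ge n_0$, define
$$x_{n_0}=-\sigma_{n_0}g_{n_0-1},\qquad x_{n+1}=(1-\alpha_n)(x_n-\sigma_ng_n),\qquad y_n=x_n-\sigma_nh_n.$$

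Our assumptions give $\sigma_{n+1}/\sigma_n\to1$. The quotient $\langle g_n,x_m\rangle/\sigma_n$ vanishes for $m<n$. For $m=n,n+1,n+2$ it equals
$$\tfrac12+o(1),\qquad-\tfrac34+o(1),\qquad-\tfrac14+o(1),$$
respectively, and afterwards it is only multiplied by the factors $1-\alpha_m$. So, for $n_0$ large, $\langle g_n,x_n\rangle\ge0.49\,\sigma_n$ and $\langle g_n,x_m\rangle\le0$ for $m\ne n$. It follows that $\langle g_n,y_n\rangle\ge0.36\,\sigma_n$ and $\langle g_n,y_m\rangle\le0.1\,\sigma_n$ for $m\neq n$.

Let $X_n=\{x_n,y_n\}$ and $X=\{0\}\cup\bigcup_nX_n$. By these estimates, the sets $X_n$ are disjoint and do not contain $0$, and
$$\langle g_n,p-p'\rangle\ge\sigma_n/4\qquad(p\in X_n,\ p'\in X\setminus X_n).\tag{3.7}$$
Define $A_n$ to be zero on $X\setminus X_n$, and set
$$A_nx_n=\frac{\sigma_n}{\xi_n\gamma_n}h_n,\qquad A_ny_n=\frac{2\sigma_n}{\gamma_n}g_n.$$
The only point of $X$ with an $e_n'$ component is $y_n$. Hence (3.7) gives
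$$\langle A_np-A_np',p-p'\rangle\ge\frac{\alpha_n}{40\gamma_n}\qquad(p\in X_n,\ p'\in X\setminus X_n).$$
For the remaining pair,
$$\langle A_nx_n-A_ny_n,x_n-y_n\rangle=\frac{\alpha_n}{\gamma_n}\Big(\frac{\|h_n\|^2}{\xi_n}-\frac14\Big)\ge\frac{3\alpha_n}{4\gamma_n}.$$
By (iii), $\|A_np\|\le K\sigma_n/\gamma_n$ and $1/\gamma_n\le K\omega(\sigma_n)/\sigma_n$. So both inequalities of Lemma 2.6 hold. The lemma provides a monotone $\omega$-continuous $A$ with $A0=0$ that agrees with $A_n$ on $X_n$.

For this $A$, the sequences $x_n,y_n$ are exactly those generated by (1.4). Finally,
$$\|x_{n+1}\|^2=(1-\alpha_n)^2\big(\|x_n\|^2+(\tfrac14+o(1))\alpha_n\big),$$
and (C1) gives $\|x_n\|^2\to\frac18$. ∎

Thus the choice of steps in (1.4) is tied to the continuity of $A$. To remove this dependence, we let $u_n$ and $y_n$ carry their values from one step to the next and couple them linearly to $x_n$. Coupling of this kind appears for resolvents in [2]. We combine it with normalized steps [1] and with iterative regularization [5], using a monotone control as in [10].

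Choose $x_1,u_1,y_1\in C$. At step $n$, take any $u_n^*\in Fu_n$ and $y_n^*\in Ay_n$, and set
$$\begin{cases}r_n=\gamma_n/(1+\|u_n^*\|+\|y_n^*\|),\\ u_{n+1}=J_{r_n}\big(u_n-r_n(u_n^*+u_n-x_n)\big),\\ y_{n+1}=P_C\big(y_n-r_n(y_n^*+y_n-x_n)\big),\\ x_{n+1}=P_C\big(x_n+r_n(u_n+y_n+S_nx_n-3x_n)+r_n\mu_n(\gamma f(x_n)-Bx_n)\big).\end{cases}\tag{3.8}$$

**Theorem 3.3.** *Under the standing assumptions, let each of $A$ and $F$ be of one of the following types:*

(a) *a maximal monotone operator, possibly set-valued, whose domain contains $C$ in its interior;*

(b) *a monotone hemicontinuous mapping $C\to H$ that is bounded on bounded sets.*

*Let $\gamma_n,\mu_n\in(0,1]$, where $\mu_n$ is nonincreasing and tends to zero, $\sum\gamma_n^2<\infty$ and $\sum\gamma_n\mu_n=\infty$. Then the sequences $x_n,u_n,y_n$ of (3.8) converge strongly to $z$.*

For example, $\gamma_n=n^{-2/3}$ and $\mu_n=n^{-1/3}$ serve for all such problems.

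*Proof.* The operators $N_C+A$ and $M+F$ are maximal monotone. For type (a) this is Lemma 2.2(ii). For type (b), use Lemma 2.2(i) and, for $F$, apply Lemma 2.2(iv) to $M$ and $N_C+F$, noting that $M+N_C=M$ by maximality.

In this proof we put $\alpha_n=r_n\mu_n$ and
$$E_n=\|x_n-z\|^2+\|u_n-z\|^2+\|y_n-z\|^2,$$
$$D_n=\|u_n-x_n\|^2+\|y_n-x_n\|^2+\sum_j\|T_jx_n-x_n\|^2.$$

**Step 1. The recursion (2.3).** Fix $g\in(M+F)p$, and choose $p^*\in Fp$ with $g-p^*\in Mp$. Then $p=J_{r_n}(p+r_n(g-p^*))$. Since $J_{r_n}$ is nonexpansive and $r_n(1+\|u_n^*\|)\le\gamma_n$,
$$\begin{aligned}\|u_{n+1}-p\|^2\le{}&\|u_n-p\|^2-2r_n\langle u_n^*-p^*,u_n-p\rangle\\&-2r_n\langle g+u_n-x_n,u_n-p\rangle+K\gamma_n^2(1+E_n),\end{aligned}\tag{3.9}$$
where $K$ depends on $p,p^*,g$. The same inequality holds for $y_n$, with $N_C+A$ in place of $M+F$. By Lemma 2.3 and the strong monotonicity of $B-\gamma f$,
$$\begin{aligned}\|x_{n+1}-z\|^2\le{}&(1-2\kappa\alpha_n)\|x_n-z\|^2-2r_n\langle2x_n-u_n-y_n,x_n-z\rangle\\&-cr_n\sum_j\|T_jx_n-x_n\|^2+2\alpha_n\langle\zeta,x_n-z\rangle+K\gamma_n^2(1+E_n).\end{aligned}$$

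Take $p=z$ and $g=0$ in both versions of (3.9). Denote the corresponding elements $p^*$ by $z_F^*$ and $z_A^*$, and put
$$V_n=\langle u_n^*-z_F^*,u_n-z\rangle+\langle y_n^*-z_A^*,y_n-z\rangle.$$
Both terms of $V_n$ are nonnegative. When the three inequalities are added, the coupling terms sum to $-2r_n(\|u_n-x_n\|^2+\|y_n-x_n\|^2)$. Since $E_n\le5\|x_n-z\|^2+2D_n$ and $\alpha_n=o(r_n)$, we obtain (2.3) for large $n$, with
$$d_n=r_n(D_n+V_n),\qquad\varepsilon_n=K\gamma_n^2.$$
By Lemma 2.4(i), the iterates are bounded and $\sum_Id_n\le K$ on blocks.

**Step 2. We have $\sum\alpha_n=\infty$.** We first show that
$$\|u_n^*\|+\|y_n^*\|\le K(1+V_n).\tag{3.10}$$
For an operator of type (b), the corresponding term is bounded. Let $A$ be of type (a). By Lemma 2.2(iii), it is defined and bounded by some $L$ on a closed ball of radius $\rho>0$ about $z$. If $y_n^*\neq0$, monotonicity between $y_n$ and $z+\rho y_n^*/\|y_n^*\|$ gives
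$$\rho\|y_n^*\|\le\langle y_n^*,y_n-z\rangle+L(\|y_n-z\|+\rho)\le V_n+K.$$
The same argument applies to $F$, which proves (3.10).

By (3.10) and the definition of $r_n$, we have $\gamma_n\mu_n\le K(\alpha_n+d_n)$. If $\sum\alpha_n$ were finite, summing (2.3) would give $\sum d_n<\infty$. Then $\sum\gamma_n\mu_n<\infty$, a contradiction.

**Step 3. Every mean cluster point lies in $\Omega$.** Let $\mathsf m_i(x_n)\rightharpoonup w$ and $l_i=\min I_i$. Then
$$\mathsf m_i(D_n)\le K\mu_{l_i}\sum_{I_i}r_nD_n\to0.$$
So the means of $u_n$ and $y_n$ also converge weakly to $w$, and Lemma 2.5 gives $w\in\bigcap_j\operatorname{Fix}T_j$.

Fix $g\in(M+F)p$. Multiply (3.9) by $\mu_n$ and sum over $I_i$. As $\mu_n$ is nonincreasing,
$$\sum_{I_i}\mu_n\big(\|u_n-p\|^2-\|u_{n+1}-p\|^2\big)\le\mu_{l_i}\|u_{l_i}-p\|^2.$$
Using the monotonicity of $F$, we get
$$2\sum_{I_i}\alpha_n\langle g,u_n-p\rangle\le K\Big(\mu_{l_i}+\sum_{I_i}\alpha_n\sqrt{D_n}+\sum_{I_i}\gamma_n^2\Big)\to0.$$
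Hence $\langle g,p-w\rangle\ge0$, and maximality gives $w\in GMEP$. The same argument for $y_n$ gives $w\in VI(C,A)$. Lemma 2.4(ii) now yields $E_n\to0$. ∎

We record some consequences. The first is Theorem 3.2 for power sequences.

**Corollary 3.4.** *Let $\omega(t)=t^\nu$ with $0<\nu\le1$. Let $\alpha_n=n^{-a}$, $\gamma_n=n^{-g}$ and $\xi_n=1-n^{-h}$, where $0<a\le1$ and $g,h\ge0$. These parameters are $\omega$-admissible if and only if*
$$\max\Big\{\frac{(1-\nu)a}2,\ \frac a2-h\Big\}<g<\frac a2.$$
*For $\xi_n\equiv1$, the condition is $(1-\nu)a/2<g<a/2$. For a constant $\xi_n\equiv\xi<1$, no pair $(a,g)$ is admissible.*

**Corollary 3.5.** *The parameters $\alpha_n=1/n$, $\gamma_n=\sqrt{(\log n)/n}$, $\xi_n=1$ are admissible for all Hölder moduli at once. In contrast, if $\{\alpha_n\}$ is as in Theorem 3.2 and $q_n$, $(1-\xi_n)q_n$ have limits in $[0,\infty]$, then the parameters fail to be admissible for some modulus.*

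*Proof.* The first claim follows from Theorem 3.1(a). For the second, by Theorem 3.2(i) and (ii) we may assume (D1) and (D2). For large $n_0$, the function
$$\omega(t)=\sup_{n\ge n_0}q_n^{-1}\min\{1,t/\sigma_n\}$$
is then a modulus with $\omega(\sigma_n)q_n\ge1$ for $n\ge n_0$. Theorem 3.2(iii) applies. ∎

Taking $C=H$, $\Theta=0$, $\varphi=0$, $T_j=B=I$ and $\gamma f\equiv x_0$ in Theorem 3.3 gives the last one.

**Corollary 3.6.** *Let $A$ and $F$ be maximal monotone operators with domain $H$ and a common zero. With these data and with $\gamma_n,\mu_n$ as in Theorem 3.3, scheme (3.8) involves no resolvent or projection, and it converges strongly to the common zero nearest to $x_0$.*

**Remark 3.1.** Our results compare with [23, Theorem 3.1] as follows.

(i) Theorem 3.1(b) with $\omega(t)=t$ contains Theorem 1.1, without (C5) and without assuming that $\{Au_n\}$ is bounded.

(ii) Theorem 3.1(a) removes (1.5) and replaces Lipschitz continuity by any modulus. To remove (1.5) one must give up (C3), because under (C1) and (C3) the recursion (3.5) gives $x_n\to(1,0)\notin\Omega$.

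(iii) Conditions (D1)–(D3) are exact for the regular parameters of Theorem 3.2. We do not claim that they are necessary for oscillating parameters.

(iv) For the modified scheme (3.8) and operators of type (a), neither $A$ nor $F$ needs to be continuous, inverse-strongly monotone, paramonotone or bounded on bounded sets, and no line search or inner loop is used.
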